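# Distributed Non-Convex Optimization with Near-Optimal Rates under Data-Dependent Client Availability

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning trains a model on clients that come and go. Existing analyses allow very general availability patterns, but they take the pattern to be unrelated to the sample that a client currently holds. We drop this condition and keep the minimal availability assumption of Yan et al.: none of the $N$ clients is absent for $E$ iterations in a row. Latest averaging then stalls at an error of the order of the noise variance. We show that the selection bias can still be removed, without any model of the selection, and we determine the cost. For fixed problem constants, a simple algorithm, Federated Age Averaging (FedAgeAvg), reaches an expected squared gradient norm of
$$O\big((NT)^{-1/(E+1)}+T^{-1/E}\big)$$
after $T$ iterations on arbitrarily heterogeneous non-convex objectives. No randomized algorithm improves the first term by more than a constant, or the second by more than $O(\log (2NT))$. If availability may also depend on the next sample, no algorithm converges. For clients with a common objective, we extend the analysis to every per-client availability guarantee.

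## 1 Introduction

In Federated Learning (FL), a server trains a model on data that stay with the clients [2]. A client contributes only while it is available, and availability depends on what the device and its user are doing. The same activity produces the data. The samples that reach the server may therefore differ systematically from the samples on which the model will be used.

This bias has two sources. Some *clients* are available more often than others. In addition, some *samples* of a given client are more likely to be seen than others. A long input may cause a timeout, or data of one kind may arise mainly while the device is busy. If such samples are not retained, equalizing the influence of the clients leaves the second bias in place.

Existing work addresses the first source. Yan et al. [1] assume that every client is available at least once in any $E$ successive iterations. They prove an $O(E^{1/2}/(N^{1/4}T^{1/2}))$ rate for FedLaAvg, which averages the latest gradients of all clients. One line of later work [3, 4, 5] **admits other general availability patterns and improves the speedup**. Another [6, 7, 8] **gives lower bounds or optimal methods for cyclic and asynchronous participation**. To our knowledge, all these analyses need a received gradient to be unbiased for the client that sent it. The second source is known in statistics as missingness not at random. In general the mean is then not identifiable [9], and consistent estimation needs further assumptions, such as a Gaussian model with restricted selection [10].

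In this work, we ask whether the availability assumption of [1] is enough to remove both biases. It is, but $E$ moves from a prefactor of the rate into its exponent. For fixed $E$, and up to logarithmic factors, the number of iterations needed to reach $\mathbb E\|\nabla f\|^2\le\varepsilon^2$ for small $\varepsilon$ is
$$\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sigma^2}{N\varepsilon^2}\Big)\cdot\Big(\frac{\sigma^2}{\varepsilon^2}\Big)^{E-1}.$$
Here $L$ is the smoothness, $\Delta$ the initial gap and $\sigma^2$ the variance. When availability is unrelated to the current sample, mini-batch SGD achieves this bound with $E$ in place of the last factor. Our contributions are the following.

- We show that FedLaAvg fails under data-dependent availability, even for identical clients with a quadratic objective.
- We propose FedAgeAvg, which converges with no bound on gradients or heterogeneity and no knowledge of the selection mechanism.
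- We prove lower bounds for all randomized algorithms. For mean estimation they match up to a universal constant. For non-convex optimization they match up to one logarithm, for all parameter values. We also show that one step of foresight makes learning impossible.
- For clients with a common objective, we express the minimax error under an arbitrary availability guarantee through the value of a simple game.

Several ingredients have precedents. Large weights for enforced responses go back to Hansen and Hurwitz [11]. Spreading influence thinly to limit the effect of a strategic abort appears in fair coin tossing [12]. The stability of a mean under small deletions is standard in robust statistics [13]. Our hard function adapts the chains of Carmon et al. [14] and the Bernoulli masking of Arjevani et al. [15].

## 2 Problem Formulation

We minimize
$$f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F(x;\xi),\qquad x\in\mathbb R^d .$$
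In iteration $t=1,\dots,T$, each client $i$ holds a fresh sample $\xi_i^t\sim\mathcal D_i$, and a set $\mathcal C^t$ of clients is available. The server sees $\mathcal C^t$ and chooses one query point for each available client. It then receives the values and gradients of $F(\cdot\,;\xi_i^t)$ at these points. Samples of absent clients are lost. Finally, the server outputs $\hat x$. It may randomize, and it knows $N,T,E\ge2$ and $L,\Delta,\sigma>0$.

**Assumption 1.** Each $f_i$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** For all $i$ and $x$, the gradient $\nabla F(x;\xi)$ with $\xi\sim\mathcal D_i$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.

**Assumption 3** (minimal availability [1]). No client is absent in $E$ successive iterations.

**Assumption 4** (no foresight). Let $\mathcal F_t$ be generated by the server's random seed and by all samples and availability sets up to iteration $t$. The samples $\xi_1^t,\dots,\xi_N^t$ are independent of each other and of $\mathcal F_{t-1}$.

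Thus $\mathcal C^t$ may depend arbitrarily on the past and on the current samples of all clients. The model concerns transient data. A client that could commit to a sample and keep it until its next return would not have this selection problem.

Let $\mathcal R$ be the minimax error: the smallest bound on $\mathbb E\|\nabla f(\hat x)\|^2$ that an algorithm can guarantee in every dimension under Assumptions 1–4. The letters $c,C$ denote positive universal constants.

## 3 Algorithm Design

### 3.1 Divergence of FedLaAvg

**Example 1** (mean estimation). Let $F(x;\xi)=\frac12\|x-\xi\|^2$, where each $\mathcal D_i$ has an arbitrary mean and variance at most $\sigma^2$. The minimizer $x^*$ is the average of the means, and $\nabla f(x)=x-x^*$. A reply is equivalent to the sample itself.

Let $T_i^t$ be the last iteration up to $t$ in which client $i$ is available. With all available clients selected, FedLaAvg performs, for $t\ge E$,
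$$x^t=x^{t-1}-\frac\gamma N\sum_{i=1}^N\big(x^{T_i^t-1}-\xi_i^{T_i^t}\big).\tag{1}$$

**Theorem 1.** *In Example 1, let all samples be uniform on $\{\pm\sigma\}$. Let a client be available exactly when its sample is $+\sigma$ or it was absent in the previous $E-1$ iterations. For any learning rates $\gamma=\gamma_T\le1$ with $\gamma T\to\infty$,*
$$\liminf_{T\to\infty}A_T\ge\frac{\sigma^2}{32},\qquad\text{where } A_T=\frac1T\sum_{t=0}^T\mathbb E|\nabla f(x^t)|^2 .$$

*Proof.* Here $\nabla f(x)=x$. For $t\ge E$, a client's latest uploaded sample is $-\sigma$ only if its last $E$ samples all equal $-\sigma$. Hence $\mathbb E\,\xi_i^{T_i^t}\ge\sigma/2$. The event $T_i^t=t-a$ requires the last $a$ samples to be $-\sigma$, and these are independent of $x^{t-a-1}$. Hence
$$\mathbb E|x^{T_i^t-1}|\le\sum_{a=0}^{E-1}2^{-a}\,\mathbb E|x^{t-a-1}|.$$
Choose $T'\in[T/2,T]$ with $\mathbb E|x^{T'}|^2\le2A_T$. Summing the expectation of (1) over $E\le t\le T'$ gives
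$$(T'-E+1)\frac\sigma2\le2\sqrt{T'TA_T}+\frac{\sqrt{2A_T}+\mathbb E|x^{E-1}|}{\gamma}.$$
The quantity $\mathbb E|x^{E-1}|$ is bounded uniformly in $\gamma\le1$. Divide by $T'$ and let $T\to\infty$. ∎

### 3.2 Federated Age Averaging

Call the number of consecutive absences just before an iteration the client's *age*. At age $E-1$ the client must be available, so its sample is unbiased. However, a client may rarely reach that age. This means that at some smaller age it is rarely absent, and its samples at that age are nearly unbiased.

The server cannot tell which age is reliable, and the answer may change over time. One rule covers all cases: **weight each sample geometrically in the client's age.** The weight lost during a run of absences is then small compared with the weight received on the return. A unit budget for each client keeps the clients' influence equal.

**Algorithm 1 (FedAgeAvg).** *Input:* real numbers $m\ge1$ and $b>1$.

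1. Set $x^0=0$ and $J=\lfloor T/(\lceil m\rceil E)\rfloor$.
2. For each phase $j=0,\dots,J-1$:
   - Set $g^j=0$. Give each client age $a_i=0$ and budget $R_i=1$.
   - In each of the next $\lceil m\rceil E$ iterations $t$, for each client $i$:
     - Set $w_i^t=\min\{b^{a_i}/m,\;R_i\}$.
     - If $i\in\mathcal C^t$, add $\frac1Nw_i^t\nabla F(x^j;\xi_i^t)$ to $g^j$, subtract $w_i^t$ from $R_i$, and set $a_i=0$.
     - Otherwise, increase $a_i$ by one.
   - Set $x^{j+1}=x^j-g^j/L$.
3. Output a uniformly random one of $x^0,\dots,x^{J-1}$, or $0$ if $J=0$.

A client can accumulate its weighted sum locally and upload it once per phase, when its budget runs out.

## 4 Convergence Analysis

For $m\ge1$, define
$$b_1=(2Nm)^{1/E},\qquad b_2=(2m)^{1/(E-1)},\qquad V_k(m)=\frac{\sigma^2}{b_k-1},\qquad V=\max\{V_1,V_2\}.$$
We always run FedAgeAvg with $b=\min\{b_1,b_2\}$, so that $V(m)=\sigma^2/(b-1)$.

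### 4.1 Convergence on Example 1

We begin with a property of the weights that holds on every sample path.

**Lemma 1.** *Let $\omega=b^{E-1}/m$ and $\eta=3/(b-1)$. In each phase, each client $i$ satisfies*
$$w_i^t\le\omega,\qquad\sum_{t:\,i\in\mathcal C^t}w_i^t=1,\qquad\sum_{t:\,i\notin\mathcal C^t}w_i^t\le\eta .$$

*Proof.* Ages are at most $E-1$, which gives the first bound. The client is available at least $\lceil m\rceil$ times. Each time it spends at least $1/m$ or all that remains, which gives the equality.

A maximal run of $a$ absences has total weight at most $b^a/(m(b-1))$. If this weight is positive, the run is followed by a return within the phase. If that return has its full weight $b^a/m$, charge the run to it. These runs contribute at most $1/(b-1)$ in total. Otherwise the return exhausts the budget, which happens only once. That run contributes at most $\omega/(b-1)$, and $\omega\le2$. ∎

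**Lemma 2.** *In each phase, $\mathbb E\|g^j-\nabla f(x^j)\|^2\le13V(m)$.*

*Proof.* Define $\epsilon_i^t=\nabla F(x^j;\xi_i^t)-\nabla f_i(x^j)$ for all pairs $(i,t)$ of the phase, including absent ones. By Lemma 1,
$$e:=g^j-\nabla f(x^j)=\frac1N\sum_{(i,t):\,i\in\mathcal C^t}w_i^t\epsilon_i^t .$$
Consider the following sums over *all* pairs:
$$U=\frac1N\sum_{i,t}w_i^t\epsilon_i^t,\qquad S=\frac1N\sum_{i,t}w_i^t\|\epsilon_i^t\|^2 .$$
Each $w_i^t$ is $\mathcal F_{t-1}$-measurable. Hence $\mathbb ES\le(1+\eta)\sigma^2$, and the terms of $U$ are orthogonal. Therefore
$$\mathbb E\|U\|^2\le\frac\omega N\,\mathbb ES\le\frac2b\,\mathbb ES.$$
The Cauchy–Schwarz inequality and Lemma 1 give $\|e-U\|^2\le\eta S$ and $\|e\|^2\le S$. Combining these bounds,
$$\mathbb E\|e\|^2\le(1+\eta)\sigma^2\min\Big\{1,\frac{10}{b-1}\Big\}\le\frac{13\sigma^2}{b-1}.\qquad∎$$

This estimator is optimal up to a universal constant.

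**Theorem 2.** *In Example 1 with $T=mE$ for an integer $m\ge 1$, the minimax value of $\mathbb E\|\hat x-x^*\|^2$ lies between $V(m)/256$ and $13V(m)$.*

*Proof.* For the upper bound, run one phase with $L=1$, return $x^1$, and apply Lemma 2. The lower bound is proved in Appendix A.2. ∎

For fixed $E$, the rate is $\sigma^2\big((NT)^{-1/E}+T^{-1/(E-1)}\big)$. For long windows, $E\ge1+\log(2m)$, it is of order $\sigma^2E/\log(2m)$. The next theorem shows that Assumption 4 cannot be weakened by even one iteration.

**Theorem 3.** *Suppose a client's availability in iteration $t$ may also depend on $\xi_i^{t+1}$. Then in Example 1 every algorithm has worst-case error at least $\sigma^2/25$, for all $N$, $T$ and $E\ge2$.*

*Proof.* See Appendix A.3. ∎

### 4.2 Convergence on General Non-Convex Functions

**Theorem 4.** *Under Assumptions 1–4, for every $m\ge1$, FedAgeAvg satisfies*
$$\mathbb E\|\nabla f(\hat x)\|^2\le\underbrace{\frac{8L\Delta\,mE}{T}}_{\text{number of phases}}+\underbrace{13\,V(m)}_{\text{noise and selection}} .$$

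*Proof.* Smoothness gives
$$f(x^{j+1})\le f(x^j)-\frac1{2L}\|\nabla f(x^j)\|^2+\frac1{2L}\|g^j-\nabla f(x^j)\|^2.$$
If $J\ge1$, summing over the phases yields
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2L\Delta}J+\max_j\mathbb E\|g^j-\nabla f(x^j)\|^2 .\tag{2}$$
Now use $J\ge T/(4mE)$ and Lemma 2. If $J=0$, then $T<2mE$, and the bound $\|\nabla f(0)\|^2\le2L\Delta$ suffices. ∎

**Theorem 5.** *For all parameter values and every $m\ge1$:*

*(a)* $\mathcal R\ge c\min\{L\Delta,\;L\Delta E/T\}$;

*(b)* $\mathcal R\ge c\min\{L\Delta,\;L\Delta\,mE/T,\;V_1(m)\}$;

*(c)* $\mathcal R\ge\dfrac c{\log(2NT)}\min\{L\Delta,\;L\Delta\,mE/T,\;V_2(m)\}$.

*Proof sketch.* The server must learn a sequence of hidden vectors in order, and only rare samples carry information about the next one. For (b), clients withhold these samples whenever they can, so one is seen only after $E$ of them occur in a row.

This argument fails for large $N$, because informative samples then appear constantly. For (c), a minority of clients hold samples pointing the wrong way. They also take unnecessary absences, which makes them reach their deadlines more often. We tune these absences so that the two directions appear with exactly the same law. Appendix B gives the full proof. ∎

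We now state the main result.

**Corollary 1.** *Let $\Psi=\min\big\{L\Delta,\;\inf_{m\ge1}\max\{L\Delta\,mE/T,\,V(m)\}\big\}$. For all parameter values,*
$$\frac{c\,\Psi}{\log(2NT)}\le\mathcal R\le21\Psi .$$
*More explicitly, put*
$$r=\frac{L\Delta}{\sigma^2T},\qquad\rho=\max\Big\{\Big(\frac rN\Big)^{\frac1{E+1}},\;r^{\frac1E}\Big\}.$$
*If $\rho\le1/2$, then FedAgeAvg with $m=\rho/(rE)$ has error at most $60\sigma^2\rho$, and*
$$\mathcal R\ge\frac{c\min\{L\Delta,\sigma^2\rho\}}{\log(2NT)}.$$
*If also $r\le N^{-E}$, this last bound holds without the logarithm.*

*Proof.* See Appendix B.3. ∎

Thus, up to the logarithm, additional clients stop helping at $N=r^{-1/E}$.

Two comparisons with [1] are useful. First, the instances behind (a) and (b) satisfy its bounded-gradient assumption, with second moment at most $\sigma^2+CL\Delta$. Its $T^{-1/2}$ rate therefore depends on availability being unrelated to the current sample, and no algorithm retains that rate otherwise. Second, [1] lets only $K$ clients work in each iteration. Serving $\lceil N/K\rceil$ cohorts in turn within each phase multiplies the first term of Theorem 4 by $\lceil N/K\rceil$. The bounds therefore still match when $K/N$ is constant.

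## 5 Extension to General Availability Guarantees

Assumption 3 is one promise that a system might make. A general *guarantee* for client $i$ is any known nonempty set $\mathcal S_i\subseteq\{0,1\}^T$ of permitted availability sequences, where $1$ means available. Examples include quotas, absence budgets and changing deadlines.

Consider the following *hiding game*. The client draws independent Bernoulli($p$) bits. After seeing each bit, it decides whether to be available, subject to $\mathcal S_i$. It pays one unit whenever it is available while its bit is $1$.

Let $H_i(y)$ be the least expected future payment after the availability prefix $y$. It is $0$ for $y\in\mathcal S_i$, and $+\infty$ if $y$ has no extension in $\mathcal S_i$. Otherwise
$$H_i(y)=p\min\{H_i(y0),\,1+H_i(y1)\}+(1-p)\min\{H_i(y0),\,H_i(y1)\}.\tag{3}$$
Put $H(p)=\sum_iH_i(\varnothing)$. This game determines the minimax error.

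**Theorem 6.** *Let $\mathcal R_{\mathcal S}$ be the minimax error when $f_1=\dots=f_N$ and the guarantees $\mathcal S_i$ replace Assumption 3. For every $0<p\le1/(2N)$,*
$$c\min\Big\{\sigma^2p,\frac{L\Delta}{1+H(p)}\Big\}\le\mathcal R_{\mathcal S}\le C\max\Big\{\sigma^2p,\frac{L\Delta}{1+H(p)}\Big\}.$$
*In particular, if $\sigma^2p_*(1+H(p_*))=L\Delta$ for some $p_*\le1/(2N)$, then $\mathcal R_{\mathcal S}=\Theta(\sigma^2p_*)$.*

*Proof.* See Appendix C. ∎

For fixed $N,L,\Delta,\sigma$, it follows that the error vanishes as $T\to\infty$ if and only if $H(p)\to\infty$ for every $p\in(0,1/(2N)]$. In that case $p_*$ exists for large $T$, because $H$ is continuous in $p$.

For example, let the window ending at iteration $t$ have nondecreasing length $E_t$. Hiding every $1$ for as long as possible gives $H(p)\le N\sum_tp^{E_t}$. If $E_t=\Omega(\log t)$, this sum is bounded for small $p$, and no algorithm converges. If $E_t=o(\log t)$, Corollary 1 with $E=E_T$ gives convergence, even for heterogeneous clients.

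## 6 Conclusion

A bound on consecutive absences is enough to remove arbitrary selection on the current sample. Geometric weights in the age achieve this at a rate that is optimal for mean estimation and within a logarithm of optimal for non-convex objectives. The rate is slow for long windows, and the lower bounds show that a better aggregation rule cannot repair it. Substantially faster training requires a stronger guarantee, or clients that keep their samples while absent. It remains open whether the logarithm in Theorem 5(c) is needed, and how Theorem 6 extends to heterogeneous clients.

## Appendix A. Lower Bounds for Example 1

### A.1 Two Availability Rules

Let each client draw independent Bernoulli($p$) bits $z^t$. A bit is *shown* if the client is available in that iteration. The client's *trace* consists of its availability indicators and shown bits. An iteration is *forced* if it follows $E-1$ absences.

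Under the *hiding rule*, the client is absent exactly when $z^t=1$ and the iteration is not forced. For $k=1,2$, put
$$p_k=\frac1{1+64(b_k-1)},\qquad\text{so that}\qquad\frac{\sigma^2p_k}{1-p_k}=\frac{V_k(m)}{64}.$$

**Lemma 3.** *Run the hiding rule for $n$ iterations.*

*(a) If $p=p_1$, the expected number of ones shown by all $N$ clients is at most $\frac16\big(1+\frac n{mE}\big)$.*

*(b) If $p=p_2$ and $n\le mE$, a given client has a forced iteration with probability at most $1/3$.*

*Proof.* Let $(p,b,e)$ be $(p_1,b_1,E)$ or $(p_2,b_2,E-1)$. We first show that
$$(pb)^e\big(1+E(1-p)\big)\le1/3.\tag{4}$$
Put $u=1-1/b$. Since $b^e\ge2$, Bernoulli's inequality gives $eu\ge1/2$. Also $1/(pb)=1+63u$, $\,1-p\le64u$, and $E\le2e$. If $e=1$, the left side of (4) is at most $3/32$. If $e\ge2$, then $(1+63u)^e\ge(63eu/2)^2$ and $1+E(1-p)\le130eu$. The left side is then at most $1040/63^2<1/3$.

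Start a *spell* at iteration 1 and after every available iteration. Given the past, a spell reaches a forced iteration with probability $p^{E-1}$, and shows a one with probability $p^E$. Every available iteration has a zero bit or is forced, and at most $n/E$ iterations are forced. So the expected number of spells is at most
$$1+n(1-p)+\frac nE\le m\Big(1+\frac n{mE}\Big)\big(1+E(1-p)\big).$$
Multiply by $Np^E$ for (a) and by $p^{E-1}$ for (b). Then apply (4), using $b_1^E=2Nm$ and $b_2^{E-1}=2m$. ∎

**Lemma 4.** *Let $p=p_2$ and $n=\lfloor mE\rfloor$. Let $\mathcal E$ be the event that one of the first $n$ iterations is forced. Given $s\in\{\pm1\}$, draw a sign $\tau$ that equals $s$ with probability $3/4$. There is an availability rule, depending on $s\tau$ and satisfying Assumptions 3 and 4, such that:*

*(i) a one can be shown only on $\mathcal E$;*

*(ii) the joint law of the trace and $\tau\mathbf 1_{\mathcal E}$ does not depend on $s$.*

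*Proof.* Let $P$ be the law under the hiding rule. Since $n\ge E$, Lemma 3 gives $0<P(\mathcal E)\le1/3$. We first construct a rule whose trace has law $P(\cdot\mid\mathcal E)$.

Under $P$, the absence indicators equal the bits before the first forced iteration. The event $\mathcal E$ says that $z^1,\dots,z^{n-1}$ contain $E-1$ consecutive ones, so it is increasing in the bits. Hence every prefix $y$ with $P(\mathcal E\mid z^{<t}=y)>0$ satisfies
$$q(y):=P(z^t=1\mid z^{<t}=y,\ \mathcal E)\ge p .$$
Before its first forced iteration, the new rule lets $y$ be its absence indicators so far. If $z^t=1$, the client is absent. If $z^t=0$, it is absent with probability $(q(y)-p)/(1-p)$. Thus it is absent with probability $q(y)$ and shows only zeros. From the first forced iteration on, conditioning on $\mathcal E$ has no further effect, and the client follows the hiding rule. The trace has law $P(\cdot\mid\mathcal E)$.

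Choosing between the two rules with an initial coin realizes
$$\theta P(\cdot\mid\mathcal E)+(1-\theta)P(\cdot\mid\mathcal E^c)$$
for any $\theta\in[1/3,1]$. Take $\theta=1/3$ if $\tau=s$, and $\theta=1$ if $\tau=-s$. Property (i) holds for both rules. The events $\mathcal E\cap\{\tau=s\}$ and $\mathcal E\cap\{\tau=-s\}$ both have probability $1/4$. Given $\mathbf 1_{\mathcal E}$, the law of the trace depends on neither $\tau$ nor $s$. This proves (ii). ∎

### A.2 Proof of the Lower Bound in Theorem 2

Draw $s$ uniformly from $\{\pm1\}$, and put $\kappa^2=\sigma^2p/(1-p)$. Client $i$ has a sign $\tau_i$ and samples $\xi_i^t=\tau_i\kappa z_i^t/p$. These have mean $\tau_i\kappa$ and variance $\sigma^2$.

First take $p=p_1$, all $\tau_i=s$, and the hiding rule. By Lemma 3(a), only zeros are shown with probability at least $2/3$. On that event, $s$ is uniform given the observations. Since $x^*=s\kappa$, the error is at least $2\kappa^2/3\ge V_1(m)/256$.

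Next take $p=p_2$, and draw the signs and rules independently as in Lemma 4. The observations are functions of the traces and of the variables $\tau_i\mathbf 1_{\mathcal E_i}$. So $\hat x$ is independent of $s$. Since $\mathbb E[sx^*]=\kappa/2$,
$$\mathbb E(\hat x-x^*)^2\ge\big(\mathbb E[s(x^*-\hat x)]\big)^2=\frac{\kappa^2}4=\frac{V_2(m)}{256}.\qquad∎$$

### A.3 Proof of Theorem 3

Scale so that $\sigma=1$. All clients have samples in $\{\pm1\}$ with the same mean $\mu\in\{\pm1/5\}$, and they act independently. After an absence, a client is always available. Call every other iteration *free*.

We maintain the following invariant at each free iteration $t$. Given the observed history, $\xi^t$ has a mean $\nu\in\{\mu,2\mu\}$. The later samples are independent of it and have their original law. Initially $\nu=\mu$.

If $(\xi^t,\xi^{t+1})=(u,v)$, let the client be available with probability
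$$\frac12\cdot\frac1{1+\nu u}\cdot\frac{1+2\mu v}{1+\mu v}\le\frac{35}{36}.$$
Given the history, we then have
$$\Pr(\text{available},u,v)=\frac14\cdot\frac{1+2\mu v}2,\qquad\Pr(\text{absent},v)=\frac{1+\mu v}2-\frac{1+2\mu v}4=\frac14 .$$
In the first case a uniform sign is shown, and the invariant holds at $t+1$ with $\nu=2\mu$. In the second case a uniform sign is shown at $t+1$, and the invariant holds at $t+2$ with $\nu=\mu$. The observations therefore have the same law for both values of $\mu$. For one of them, the error is at least $1/25$. ∎

## Appendix B. Lower Bounds for Non-Convex Functions

### B.1 The Hard Function

Fix an integer $M\ge1$ and put $D=\lceil8\log(8M(NT+1))\rceil$. Write $x=(x_1,\dots,x_M)$ with $x_j\in\mathbb R^D$. We use three maps on $\mathbb R^D$.

- The function $\psi$ is smooth, radial and nonincreasing in $\|u\|$. It equals $1$ for $\|u\|\le1/4$ and $0$ for $\|u\|\ge1/2$.
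- The map $\chi$ is a smooth, radial, 1-Lipschitz map into the ball of radius 3. It is the identity on the ball of radius 2.
- The function $\phi\ge0$ is the Huber function: $\phi(0)=0$, and $\nabla\phi$ is the projection onto the ball of radius 2.

We fix the radial profiles, so the first two derivatives of $\psi$ and $\chi$ have universally bounded operator norms. Since $\psi$ is nonnegative with Lipschitz gradient, $\|\nabla\psi\|^2\le C\psi$.

Take unit vectors $v_j\in\mathbb R^D$ and vectors $y_{ij}$ with $\|y_{ij}\|\le Y$, where $Y\ge1$. Call them *balanced* if $\bar y_j=\frac1N\sum_iy_{ij}$ satisfies $\|\bar y_j-v_j\|\le1/8$ for all $j$. Put
$$\Gamma_0=1,\qquad\Gamma_j=\psi(x_j-v_j),\qquad u_{ij}=\langle y_{ij},\chi(x_j)\rangle .$$
Define $h_{i,0}=u_{i1}$ and $h_{i,j}=\Gamma_ju_{i,j+1}+(1-\Gamma_j)h_{i,j-1}$, and let $h_i=h_{i,M-1}$. For a Bernoulli($p$) bit $z$, set
$$\tilde f_i(x)=\sum_{j=1}^M\big[\phi(x_j)-\Gamma_{j-1}(4+u_{ij})\big],\qquad\tilde F_i(x;z)=\tilde f_i(x)-\Big(\frac zp-1\Big)h_i(x).$$
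Let $\tilde f$ be the average of the $\tilde f_i$.

**Lemma 5.**

*(i) Each $\tilde f_i$ is $CY$-smooth, $\|\nabla\tilde f_i\|\le CY\sqrt M$, and $\|\nabla h_i\|\le CY$.*

*(ii) For balanced vectors, $\tilde f(0)-\inf\tilde f\le8M$, and $\|\nabla\tilde f(x)\|\ge1/8$ whenever $\|x_M-v_M\|>1/4$.*

*(iii) If $\Gamma_l$ is replaced by $0$ for all $l\ge j$, then $\tilde F_i(\cdot\,;z)$ is determined by $(v_l,y_{il})_{l<j}$, $z$ and $zy_{ij}$.*

*Proof.* (i) Each summand of $\tilde f_i$ involves at most two adjacent blocks. Its gradient is bounded by $CY$ and is $CY$-Lipschitz. This gives the first two claims.

The function $h_i$ is a convex combination of the $u_{ij}$, so differentiating through the $u_{ij}$ contributes norm at most $Y$. Its derivative with respect to $\Gamma_j$ is
$$(u_{i,j+1}-h_{i,j-1})P_j,\qquad P_j=\prod_{l=j+1}^{M-1}(1-\Gamma_l).$$
The gradients $\nabla\Gamma_j$ lie in different blocks. Their contribution therefore has squared norm at most $CY^2\sum_{j<M}\Gamma_jP_j^2$. Finally, $\sum_{j<M}\Gamma_jP_j\le1$ by telescoping.

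(ii) The averages $\bar u_j=\langle\bar y_j,\chi(x_j)\rangle$ satisfy $|\bar u_j|<4$. Hence $\tilde f(0)\le0$ and $\tilde f\ge-8M$. Let $j$ be the first index with $\|x_j-v_j\|>1/4$. Then $\Gamma_{j-1}=1$, and
$$\nabla_{x_j}\tilde f=\nabla\phi(x_j)-\chi'(x_j)^\top\bar y_j-(4+\bar u_{j+1})\nabla\psi(x_j-v_j),$$
where the last term is omitted if $j=M$. If $\|x_j\|\le2$, this equals $(1+\alpha)(x_j-v_j)+(v_j-\bar y_j)$ for some $\alpha\ge0$. Its norm is at least $1/8$. If $\|x_j\|>2$, the last term vanishes and the norm is at least $2-9/8$.

(iii) After the replacement, $h_i=h_{i,j-1}$. The only term that involves a vector of index at least $j$ is $\Gamma_{j-1}u_{ij}$. Its coefficient in $\tilde F_i$ is $-1-(z/p-1)=-z/p$. ∎

**Scaling.** Let client $i$ have the sample loss $(\lambda^2/\ell)\tilde F_i(\ell x/\lambda;z)$, where $\ell=L/(CY)$. The vectors are treated as a constant part of its sample. By Lemma 5, balanced vectors give an instance satisfying Assumptions 1 and 2 if
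$$\lambda^2=c\min\Big\{\frac{L\Delta}{YM},\ \frac{\sigma^2p}{Y^2(1-p)}\Big\}.\tag{5}$$
For $p=1$, the second entry is $+\infty$. Scaling multiplies gradients by $\lambda$. For $Y=1$, part (i) also gives the second-moment bound stated in Section 4.2. Below we describe query points in unscaled coordinates.

Now let $v_j=s_j/\sqrt D$, where the $s_j$ are independent and uniform in $\{\pm1\}^D$. All availability rules below ignore the server's queries. Fix levels $j_1\le\dots\le j_{T+1}\le M$. In the *truncated run*, the replies of iteration $t$ are computed with $\Gamma_l=0$ for all $l\ge j_t$. We count the output as a query of iteration $T+1$.

**Lemma 6.** *Suppose that, in the truncated run, each query of iteration $t$ is independent of $v_l$ for every $l\ge j_t$. Then, with probability at least $7/8$, the output of the true run satisfies $\|\hat x_M-v_M\|>1/2$.*

*Proof.* Two unit vectors within distance $1/2$ of the same point have inner product at least $1/2$. Hoeffding's inequality therefore gives $\Pr(\|u-v_l\|\le1/2)\le e^{-D/8}$ for every fixed $u$. We apply a union bound, using $M(NT+1)e^{-D/8}\le1/8$. With probability at least $7/8$, every query $x$ of every iteration $t$ of the truncated run has $\|x_l-v_l\|>1/2$ for all $l\ge j_t$. The omitted $\Gamma_l$ then vanish near all queries. By induction on $t$, the two runs coincide. ∎

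**Lemma 7.** *Let $p\in(0,1]$. Suppose availability is determined by the bits, and the expected number of iterations in which a one is shown is at most $H$. Then every algorithm has an instance with identical clients on which*
$$\mathbb E\|\nabla f(\hat x)\|^2\ge c\min\Big\{\frac{L\Delta}{1+H},\ \frac{\sigma^2p}{1-p}\Big\}.$$

*Proof.* Take $y_{ij}=v_j$, $Y=1$ and $M=\lfloor4H\rfloor+1$. Let $j_t$ be one plus the number of iterations before $t$ in which a one is shown. By Markov's inequality, $j_{T+1}\le M$ with probability at least $3/4$.

Condition on bits for which this holds. By Lemma 5(iii), the truncated replies before iteration $t$ involve only the $v_l$ with $l<j_t$. Lemmas 6 and 5(ii) then give $\|\nabla f(\hat x)\|\ge\lambda/8$ with conditional probability at least $7/8$. The claimed bound holds on average over the $v_j$ by (5), and hence for some choice of them. ∎

### B.2 Proof of Theorem 5

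For (a), apply Lemma 7 with $p=1$, making all clients available exactly at the multiples of $E$. For (b), apply it with $p=p_1$ and the hiding rule, using Lemma 3(a).

For (c), let $n=\lfloor mE\rfloor$ and $M=\lfloor T/(n+1)\rfloor+1$. Then $M\le1+T/(mE)$ and $D\le C\log(2NT)$.

*Case $N<256D^2$.* Put $\beta=(2m)^{1/E}$, so that $\beta-1\ge(\log2)/E$. Convexity gives $N^{1/E}-1\le\frac2E(\sqrt N-1)$. Hence
$$\frac{V_2(m)}{V_1(m)}\le\frac{N^{1/E}\beta-1}{\beta-1}=N^{1/E}+\frac{N^{1/E}-1}{\beta-1}\le4\sqrt N\le64D,$$
and (c) follows from (b).

*Case $N\ge256D^2$.* Take $p=p_2$. Independently for each $i$ and $j$, draw a uniform coordinate $k_{ij}\in\{1,\dots,D\}$. Then draw a sign $\tau_{ij}$ that equals $s_{j,k_{ij}}$ with probability $3/4$. With $\mathbf e_k$ the coordinate vectors, set
$$y_{ij}=2\sqrt D\,\tau_{ij}\,\mathbf e_{k_{ij}},\qquad Y=2\sqrt D .$$
Given $s_j$, these vectors are independent with mean $v_j$. So $\mathbb E\|\bar y_j-v_j\|\le2\sqrt{D/N}\le1/16$. McDiarmid's inequality, with differences $4\sqrt D/N$, gives
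$$\Pr\big(\|\bar y_j-v_j\|>1/8\big)\le e^{-N/(2048D)}\le e^{-D/8}.$$
The vectors are therefore balanced with probability at least $7/8$.

Divide time into stages of $n+1$ iterations, and let $j_t$ be the stage containing $t$. Then $j_{T+1}=M$. In the first $n$ iterations of stage $j$, client $i$ follows the rule of Lemma 4 with $s=s_{j,k_{ij}}$ and $\tau=\tau_{ij}$. In the last iteration of the stage, every client is available. This resets all ages, so Assumptions 3 and 4 hold.

Consider a query of stage $j$ in the truncated run. It is chosen before the replies of the stage's last iteration arrive. By Lemmas 5(iii) and 4(i), it is a function of three things:

- the server's seed;
- all vectors, bits and coins of the earlier stages;
- for each client $i$, the coordinate $k_{ij}$, the trace of the first $n$ iterations of stage $j$, and $\tau_{ij}\mathbf 1_{\mathcal E_{ij}}$.

By Lemma 4(ii), these are jointly independent of $(s_l)_{l\ge j}$. So Lemma 6 applies. With probability at least $3/4$, the vectors are balanced and $\|\nabla f(\hat x)\|\ge\lambda/8$. Some balanced instance therefore has expected error at least $c\lambda^2$. By (5), this is at least $\frac cD\min\{L\Delta/M,\,V_2(m)\}$. ∎

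### B.3 Proof of Corollary 1

Theorem 4 and the option of returning $0$ give $\mathcal R\le21\Psi$. If $L\Delta E/T\ge V(1)$, the lower bound is Theorem 5(a). Otherwise, since $V$ decreases continuously to zero, some $m$ satisfies $L\Delta\,mE/T=V(m)$. Apply Theorem 5(b) and (c) at this $m$.

Now suppose $\rho\le1/2$ and put $m=\rho/(rE)$. Then $L\Delta\,mE/T=\sigma^2\rho$. By the definition of $\rho$,
$$N\rho/r\ge\rho^{-E},\qquad\rho/r\ge\rho^{-(E-1)},\tag{6}$$
and at least one of these is an equality. The second gives $m\ge2^{E-1}/E\ge1$. Since $E/2\le(4/3)^{E-1}$, they also give $b\ge3/(4\rho)$. Hence $V(m)\le4\sigma^2\rho$, and Theorem 4 bounds the error by $60\sigma^2\rho$.

Equality in the first part of (6) gives $b_1\le1/\rho$, and so $V_1(m)\ge\sigma^2\rho$. This is the case exactly when $r\le N^{-E}$. Equality in the second part gives $V_2(m)\ge\sigma^2\rho$ in the same way. Theorem 5(b) and (c) complete the proof. ∎

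## Appendix C. Proof of Theorem 6

For the lower bound, let each client play the hiding game optimally, and apply Lemma 7.

For the upper bound, write $H=H(p)$. If $H<2$, return $0$. Otherwise we use weights derived from the game.

**Weights.** If client $i$ has availability prefix $y$ before iteration $t$, let $w_i^t$ be $H_i(y0)-H_i(y1)$ clipped to $[0,1]$. At least one of the two values is finite, so this is well defined. Equation (3) becomes
$$H_i(y)=\min\{H_i(y0),H_i(y1)\}+p\,w_i^t .$$
Thus $H_i$ drops by at most $pw_i^t$ if the client is available. It rises by at least $(1-p)w_i^t$ if the client is absent.

For an interval of iterations, let $W^+$ and $W^-$ be the total weights of its available and absent pairs. Call $pW^+-(1-p)W^-$ its *score*. By telescoping, the whole run has score at least $H$ on every path.

**Phases.** Hold the model fixed until the score of the current phase reaches $1$. Then take a step of size $1/L$ along the weighted average of the gradients received in the phase.

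One iteration adds at most $pN\le1/2$ to the score. So a complete phase has score below $3/2$, and an incomplete one has score below $1$. Hence at least $J=\lceil H/3\rceil$ phases are completed on every path. Return a uniformly random one of the first $J$ models. By (2), it suffices to show that each of these phases has mean squared gradient error at most $C\sigma^2p$.

**Error of a phase.** Let $W=W^++W^-$. At the end of the phase,
$$W^+\ge1/p,\qquad W^-\le2pW^+,\qquad W\le2W^+,\qquad1/p+W\le3W^+.\tag{7}$$
Define $\epsilon_i^t$ as in Lemma 2, and put $\zeta_i^t=\|\epsilon_i^t\|\,\mathbf 1\{\|\epsilon_i^t\|>\sigma/\sqrt p\}$. Given $\mathcal F_{t-1}$, the variable $\zeta_i^t$ has mean at most $\sigma\sqrt p$ and second moment at most $\sigma^2$.

Summing over all pairs from the start of the phase to iteration $t$, define the martingales
$$S_t=\sum w_i^s\epsilon_i^s,\qquad S'_t=\sum w_i^s\big(\zeta_i^s-\mathbb E[\zeta_i^s\mid\mathcal F_{s-1}]\big).$$
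Let $B_t$ be $1/p$ plus the total weight of these pairs. It is predictable and nondecreasing. Stop all three processes at the end of the phase.

At that time, the weighted noise of the absent pairs has norm at most $\sigma W^-/\sqrt p+\sigma\sqrt p\,W+|S'_t|$. By (7), the gradient error is at most
$$4\sigma\sqrt p+3\sup_t\frac{\|S_t\|}{B_t}+3\sup_t\frac{|S'_t|}{B_t}.\tag{8}$$

We bound the suprema by the Hájek–Rényi argument. Since $w_i^s\le1$, the increment $S_s-S_{s-1}$ has conditional variance at most $\sigma^2(B_s-B_{s-1})$. So the martingale $Z_t=\sum_{s\le t}(S_s-S_{s-1})/B_s$ satisfies
$$\mathbb E\|Z_t\|^2\le\sigma^2\int_{1/p}^\infty B^{-2}\,dB=\sigma^2p .$$
Summation by parts gives $\|S_t\|\le2B_t\sup_s\|Z_s\|$. Doob's inequality then yields $\mathbb E\sup_t\|S_t\|^2/B_t^2\le16\sigma^2p$. The same argument applies to $S'$. The root mean square of (8) is therefore at most $28\sigma\sqrt p$. ∎
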